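\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\Rord}{R_{\mathrm{ord}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Up}{\operatorname{Up}}
\newcommand{\Down}{\operatorname{Down}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\title{Ranking Certificates at the Information Bound:\\ Balancing Every Comparison Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A planner that buys pairwise judgments to certify a ranking is a comparison tree. We prove that every comparison tree on $N$ documents with $M$ leaves can be simulated without error using $(1+\delta)\log_2M+O_\delta(N(\log\log N)^3)$ expected comparisons. The term $\log_2M$ can be replaced by the log-loss of any predictor on the planner's questions. Thus, for every comparison task and every prior, the optimal cost equals the least entropy of a correct transcript, up to these terms. For linear optimization over any submodular base polytope, the entropy of the answer alone suffices: a polytope with $V$ vertices takes $\log_2V+O(N\log\log N)$ expected comparisons, and $\log_2V$ are necessary. This covers ideal rankings under matroid constraints, set maxima, and local sorting. All bounds count comparisons and leave computation unrestricted.
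\end{abstract}

\section{Introduction}
Pairwise relevance judgments can prove that a reranking is safe. \citet{wang2026} determined exactly when a set of comparisons bounds the nDCG loss of a fixed proposal. They gave no bound on the cost of finding such a set. Their planner is a heuristic, and on their development queries a Bradley--Terry predictor \citep{bt1952} reached higher gain with fewer comparisons than the certificate. How much more does it cost to prove an answer than to predict it?

A planner pays for a comparison even when its outcome is nearly certain, so its cost can far exceed the information it receives. For complete sorting, \citet{fredman1976} showed that this excess is avoidable: one of $M$ given orders can be identified with $\log_2M+2N$ comparisons. His method relies on each candidate predicting every comparison. A certificate may leave most of the order undetermined, and learning the rest can cost $\Theta(N\log N)$.

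We extend Fredman's theorem from sorting to all comparison trees, with leading constant $1+\delta$ and a near-linear additive term. We then show that submodular optimization meets the information bound of its output with leading constant one. Both proofs build on ideas that \citet{miltersen2026} introduced for set maxima.

\section{The Comparison Cost of Evidence}
\label{sec:main}
Let $C$ contain $N\ge16$ documents with unknown gains. Ties are broken by a fixed rule, giving a strict order $\succ$. Any pair can be compared, and answers are correct. An arc $i\to j$ records $j\succ i$. A \emph{prefix} of a set consists of its $t$ best documents, for some $t\ge0$. Logarithms have base two.

A \emph{planner} is a finite binary tree whose internal nodes compare two documents. Each order reaches one leaf $\tau$, and $G_\tau$ denotes the graph of arcs on the path to $\tau$. Our randomized algorithms are always correct. Expectations are over their own coins, for a fixed order.

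\begin{theorem}[Balancing]
\label{thm:balance}
Fix a planner, weights $p(\tau)\ge0$ on its leaves with sum at most one, and $0<\delta\le1$. There is a randomized algorithm that, on every order, finds the leaf $\tau$ reached by the planner using at most
\begin{equation}
 (1+\delta)\log\frac1{p(\tau)}+\Delta_\delta(N),
 \qquad
 \Delta_\delta(N)=O\!\left(\frac{\log(2/\delta)}{\delta}\,N(\log\log N)^3\right),
\label{eq:balance}
\end{equation}
expected comparisons. These comparisons imply every arc of $G_\tau$ by transitivity. The hidden constant is absolute.
\end{theorem}
Uniform weights on $M$ leaves give $(1+\delta)\log M+\Delta_\delta(N)$, whatever the depth of the planner.

\paragraph{Proof idea.}
A sorted random sample divides the documents into buckets. Halve the bucket range repeatedly, and set a document aside once its component in $G_\tau$ within the current range becomes small. Given $\tau$, the resulting ranges take only $O(N\log\log N)$ bits to describe. A weighted binary search over all descriptions therefore learns ranges at about one comparison per bit. The difficulty is that the planner may ask many questions inside small components, and these components depend on its future questions. We spend a small fraction of the budget merging sorted lists at $O(\log\log N)$ chosen depths. One of these depths always makes progress inside the unknown component. Appendices~\ref{app:tools} and~\ref{app:balance} give the proof.

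\paragraph{Paying only for the answer.}
A transcript can carry much more information than the planner's output. Submodularity removes this gap. Let $F:2^C\to\mathbb R$ be a known submodular function with $F(\varnothing)=0$, and write $x(S)=\sum_{i\in S}x_i$. Its base polytope and the greedy vector of an order are
\begin{align}
 B(F)&=\{x:x(S)\le F(S)\ \forall S\subseteq C,\ x(C)=F(C)\},\\
 x^\succ_i&=F(\{j:j\succeq i\})-F(\{j:j\succ i\}).
\end{align}
The vertices of $B(F)$ are exactly the greedy vectors, and $x^\succ$ maximizes $g^\top x$ over $B(F)$ for all gains $g$ weakly ordered by $\succ$ \citep{edmonds1970}. The usual way to find $x^\succ$ is to sort.

\begin{theorem}[Information bound for submodular optimization]
\label{thm:sub}
Let $B(F)$ have $V$ vertices.
\begin{enumerate}
\item[(a)] For every distribution $p$ on the vertices, a randomized algorithm finds $x^\succ$, on every order, using at most
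\[
 \log\frac1{p(x^\succ)}+O(N\log\log N)
\]
expected comparisons. In particular, $\log V+O(N\log\log N)$ suffice.
\item[(b)] A deterministic algorithm finds $x^\succ$ using $O(\log V+N\log\log N)$ comparisons.
\end{enumerate}
The hidden constants are absolute.
\end{theorem}

\paragraph{Proof idea.}
Split the documents by bucket range, and separate a subproblem whenever $F$ decomposes on it. A subproblem that does not decompose is connected in a graph that depends only on $x^\succ$. The same short description then applies. Appendix~\ref{app:sub} gives the proof; part (b) also uses a lemma of \citet{miltersen2026}.

\paragraph{Tightness.}
For fixed coins, the transcripts of an algorithm form a prefix code. Under any distribution on orders, its expected cost is therefore at least the entropy of its output. Hence some order needs $\log V$ expected comparisons in Theorem~\ref{thm:sub}, and some order needs $\log M$ in Theorem~\ref{thm:balance} when all $M$ leaves are reachable.

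Both theorems also need an additive $\Omega(N)$. A planner that checks the adjacent pairs of a proposed order until one fails has $N$ leaves. The function $F(S)=\min(|S|,1)$ has $N$ vertices, and its greedy vector identifies the maximum. Both tasks need $N-1$ comparisons in the worst case.

\section{Consequences}
\label{sec:consequences}
\paragraph{Certification at the cost of prediction.}
Let $w_t=1/\log(t+1)$ and $Z_m=\sum_{t\le m}w_t$. A document at position $t\le K$ has exposure $w_t$, and other documents have exposure zero. Let $a_i$ be incumbent exposure minus proposal exposure. A set is \emph{closed} under evidence $E$ if no arc of $E$ leaves it. \citet{wang2026} prove that the worst nDCG loss consistent with $E$ is
\begin{equation}
 \Rord(E)=\max_{S\ne\varnothing\text{ closed}}\frac{a(S)}{Z_{\min(|S|,K)}}.
\label{eq:risk}
\end{equation}
A \emph{predictor} assigns probabilities to the two answers at each node of a planner. Its log-loss $\Lambda$ is the sum, along the true path, of $\log(1/\text{probability of the true answer})$.

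\begin{corollary}
\label{cor:predict}
Fix any planner and any predictor, and let $E$ be the evidence that the planner would collect. Evidence $E'$ with $\Rord(E')\le\Rord(E)$ can be collected with at most $(1+\delta)\Lambda+\Delta_\delta(N)$ expected comparisons.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:balance}, taking $p(\tau)$ to be the product of the predicted probabilities along the path. Since $E'$ implies $E$, every set closed under $E'$ is closed under $E$.
\end{proof}

The predictor affects only the cost. It needs no calibration, and it can be an unreliable LLM judge that guides a trusted assessor. Suppose the planner asks at most $T$ questions and a table of guesses is wrong on $k$ of those it asks. A leaf is determined by the positions of its wrong guesses, so the weights $p(\tau)=1/\bigl((T+1)\binom Tk\bigr)$ have sum at most one. The assessor then answers at most $(1+\delta)\log\bigl((T+1)\binom Tk\bigr)+\Delta_\delta(N)$ comparisons in expectation, without prior knowledge of $k$.

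\paragraph{The optimal cost of any task.}
A task specifies the acceptable outputs for each order. Deciding whether a proposal is certifiable at a given tolerance is one example. For a distribution $\mu$ on orders, let $\mathrm{OPT}(\mu)$ be the least expected depth of a correct planner. Let $H^*(\mu)$ be the least entropy of the leaf reached by a correct planner.

\begin{corollary}
\label{cor:entropy}
For every task and every $\mu$,
\[
 H^*(\mu)\le\mathrm{OPT}(\mu)\le(1+\delta)H^*(\mu)+\Delta_\delta(N).
\]
\end{corollary}
\begin{proof}
The first inequality is the prefix-code bound. For the second, apply Theorem~\ref{thm:balance} to a planner attaining $H^*(\mu)$, with $p$ its leaf distribution. Average over $\mu$ and fix the best coins.
\end{proof}

Without a good predictor, certification can be as hard as sorting, up to a constant factor. The following result, proved in Appendix~\ref{app:lower}, also shows that output entropy cannot replace $H^*$ for general tasks.

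\begin{proposition}[A fixed proposal can be hard]
\label{prop:lower}
Let $K$ be even and let the two top-$K$ lists be disjoint. Any always-correct algorithm that decides whether the complete order gives $\Rord=0$ uses at least $\log((K/2)!)$ expected comparisons on some order.
\end{proposition}

\paragraph{Ideal rankings under constraints.}
Suppose the top $K$ documents must be independent in a matroid with rank function $r$ and $r(C)\ge K$. Per-source quotas are an example. The function $F(S)=Z_{\min(r(S),K)}$ is a non-negative combination of truncations of $r$, so it is submodular. Every feasible exposure vector lies in $B(F)$, and $x^\succ$ is the exposure vector of the greedy feasible ranking. Theorem~\ref{thm:sub} thus certifies the ideal constrained ranking at the cost of its log-loss under any prior, plus $O(N\log\log N)$.

\paragraph{Classical partial sorting.}
For non-empty sets $S_1,\ldots,S_m$, take $F(S)=\sum_t2^t\mathbf1[S\cap S_t\ne\varnothing]$. Its greedy vector encodes the maximum of each set. So, for every set system, the expected cost of set maxima is within $O(N\log\log N)$ of the logarithm of the number of possible answers. For the edges of a graph, this number counts acyclic orientations, and the task is local sorting. For a matroid rank function, $V$ counts bases.

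\section{Related Work}
\label{sec:related}
Entropy bounds are known for sorting under any prior \citep{fredman1976,moran2016}, sorting under partial information \citep{kahn1995,cardinal2013}, and multiple selection \citep{kaligosi2005}. Unreliable predictions also speed up sorting \citep{lu2021,bai2023}. \citet{goddard1993} give randomized algorithms for set maxima and local sorting that are optimal up to constant factors in terms of the numbers of keys and sets. Minimum spanning trees take linearly many comparisons with randomization \citep{karger1995}, and deterministically by recent work of Khanna, Putterman, and Song \citep[see][]{zadeh2026}. Several of these specialized results have a linear overhead, which our general bounds do not improve.

The closest work is by \citet{miltersen2026}, who finds the maxima of $N$ sets deterministically with $O(N\log\log N)$ comparisons. He sets aside small components, encodes the remaining cuts in $O(N\log\log N)$ bits, and learns them by weighted voting over dyadic intervals of levels. Our Lemma~\ref{lem:count} is a variant of his Lemma~3 with a different encoding. His learning result concerns recursive median splits and loses a constant factor. To our knowledge, the simulation of arbitrary trees, the leading constants, and the submodular bound are new. We also use multiplicative weights \citep{littlestone1994}, unbalanced merging \citep{hwang1972}, and the rounding pattern of binary indexed trees \citep{fenwick1994}.

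\section{Conclusion}
Any comparison planner can be run at nearly the cost of predicting its answers, with no loss of evidence. For submodular optimization, predicting the optimum is enough. The main open question is whether the additive terms can be reduced to $O(N)$.

\section*{Limitations}
The algorithms maintain weights on exponentially many objects or more, and they evaluate the planner and predictor on hypothetical histories. They establish comparison complexity and are not efficient implementations. The bounds are asymptotic and promise no saving at $K=10$. We report no experiments.

Purchased answers must be correct, and every pair must be available. The experiments of \citet{wang2026} use an imperfect judge and compare only exposure losers with exposure gainers. Corollary~\ref{cor:entropy} characterizes the optimal cost but does not give a way to compute $H^*$ efficiently. We do not know a deterministic version of Theorem~\ref{thm:balance}.

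\section*{Ethical Considerations}
This work is theoretical and uses no data. A certificate is relative to the assessor's order, so it inherits any bias in that order.

\begin{thebibliography}{99}\small
\bibitem[Bai and Coester(2023)]{bai2023} X.~Bai and C.~Coester. 2023. Sorting with predictions. In \emph{NeurIPS}.
\bibitem[Bradley and Terry(1952)]{bt1952} R.~A. Bradley and M.~E. Terry. 1952. Rank analysis of incomplete block designs: I. \emph{Biometrika}, 39.
\bibitem[Cardinal et~al.(2013)]{cardinal2013} J.~Cardinal, S.~Fiorini, G.~Joret, R.~Jungers, and J.~I. Munro. 2013. Sorting under partial information (without the ellipsoid algorithm). \emph{Combinatorica}, 33.
\bibitem[Edmonds(1970)]{edmonds1970} J.~Edmonds. 1970. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}.
\bibitem[Fenwick(1994)]{fenwick1994} P.~M. Fenwick. 1994. A new data structure for cumulative frequency tables. \emph{Software: Practice and Experience}, 24.
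\bibitem[Fredman(1976)]{fredman1976} M.~L. Fredman. 1976. How good is the information theory bound in sorting? \emph{Theoretical Computer Science}, 1.
\bibitem[Goddard et~al.(1993)]{goddard1993} W.~Goddard, C.~Kenyon, V.~King, and L.~J. Schulman. 1993. Optimal randomized algorithms for local sorting and set-maxima. \emph{SIAM Journal on Computing}, 22.
\bibitem[Hwang and Lin(1972)]{hwang1972} F.~K. Hwang and S.~Lin. 1972. A simple algorithm for merging two disjoint linearly ordered sets. \emph{SIAM Journal on Computing}, 1.
\bibitem[Kahn and Kim(1995)]{kahn1995} J.~Kahn and J.~H. Kim. 1995. Entropy and sorting. \emph{Journal of Computer and System Sciences}, 51.
\bibitem[Kaligosi et~al.(2005)]{kaligosi2005} K.~Kaligosi, K.~Mehlhorn, J.~I. Munro, and P.~Sanders. 2005. Towards optimal multiple selection. In \emph{ICALP}.
\bibitem[Karger et~al.(1995)]{karger1995} D.~R. Karger, P.~N. Klein, and R.~E. Tarjan. 1995. A randomized linear-time algorithm to find minimum spanning trees. \emph{Journal of the ACM}, 42.
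\bibitem[Littlestone and Warmuth(1994)]{littlestone1994} N.~Littlestone and M.~K. Warmuth. 1994. The weighted majority algorithm. \emph{Information and Computation}, 108.
\bibitem[Lu et~al.(2021)]{lu2021} P.~Lu, X.~Ren, E.~Sun, and Y.~Zhang. 2021. Generalized sorting with predictions. In \emph{SOSA}.
\bibitem[Miltersen(2026)]{miltersen2026} P.~B. Miltersen. 2026. A deterministic algorithm for finding set maxima using $O(n\log\log n)$ comparisons. arXiv:2612.43638.
\bibitem[Moran and Yehudayoff(2016)]{moran2016} S.~Moran and A.~Yehudayoff. 2016. A note on average-case sorting. \emph{Order}, 33.
\bibitem[Wang et~al.(2026)]{wang2026} X.~Wang, J.~Tian, S.~Lyu, Y.~Gu, Z.~Song, X.-W. Chang, and L.~Ding. 2026. Exact risk certificates for pairwise-judged reranking. arXiv:2610.24347.
\bibitem[Zadeh(2026)]{zadeh2026} R.~B. Zadeh. 2026. Lowerbound for minimum spanning tree. arXiv:2611.40522.
\end{thebibliography}

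\appendix

\section{Buckets, Boxes, and Probes}
\label{app:tools}
Throughout the proofs, set
\[
 L=\lceil\log(N+1)\rceil,\qquad h=\lfloor\log L\rfloor+2,\qquad s=2L^2.
\]
Then $h=O(\log\log N)$ and $\log s=O(h)$. Connectivity and distance in a directed graph ignore directions.

\paragraph{Buckets.}
Make each document a \emph{pivot} independently with probability $1/L$, and sort the pivots. Mergesort uses at most $m\log m$ comparisons on $m$ documents, so this costs at most $N$ in expectation. Let $b(i)$ be the number of pivots $j$ with $i\succeq j$. Then $j\succ i$ implies $b(j)\ge b(i)$. The question ``is $b(i)\ge c$?'' costs at most one comparison, with the $c$-th lowest pivot. A \emph{bucket} is the set of documents with a given value of $b$.

\begin{lemma}[Small cells]
\label{lem:cells}
Consider a partition of $C$ into cells, possibly depending on the pivots. If each cell has size at most $s$ or lies in one bucket, then $\E\sum_D|D|\log|D|=O(Nh)$, where $D$ ranges over the cells.
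\end{lemma}
\begin{proof}
The bucket of $i$ extends down to the first pivot at or below $i$, and stops before the first pivot above $i$. Its size $n_i$ thus has expectation at most $2L$. The sum is at most $\sum_i(\log s+\log n_i)$. Jensen's inequality bounds its expectation by $N\log s+N\log(2L)$.
\end{proof}

\paragraph{Boxes.}
The dyadic subintervals of $\{0,\ldots,2^L-1\}$ form a binary tree of depth $L$. We call them \emph{ranges}; the root has depth zero. A \emph{box} $J$ assigns a range $J_i$ to each document. It is \emph{true} if $b(i)\in J_i$ for all $i$. It is \emph{anchored} in a directed graph $G$ on $C$ if the following hold.
\begin{enumerate}
\item[(A1)] Every arc $i\to j$ satisfies $\min J_i\le\max J_j$.
\item[(A2)] If $J_i$ has parent $P$, then the component of $i$ in $G[\{j:J_j\subsetneq P\}]$ has more than $s$ documents.
\end{enumerate}

\begin{lemma}[Short descriptions]
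\label{lem:count}
At most $2^{O(Nh)}$ boxes are anchored in any given graph $G$.
\end{lemma}
\begin{proof}
We encode an anchored box $J$, given $G$. Consider each range $P$ of depth less than $L$, and each component $D$ of $G[\{j:J_j\subsetneq P\}]$ with $|D|>s$. Choose a maximal set of \emph{seeds} in $D$ with pairwise distances greater than $s$ in $G[D]$. Every member of $D$ is within distance $s$ of one of them. The balls of radius $s/2$ around these seeds are disjoint, and each has at least $s/2$ members. So $D$ receives at most $2|D|/s$ seeds. Components belonging to ranges of equal depth are disjoint. Hence there are at most $2NL/s=N/L$ seeds in total.

Record which documents are seeds and write their ranges in full. This takes $O(N)$ bits. For every other document $i$, record the depth of $J_i$. If $J_i$ has a parent $P$, let $D$ be the component given by (A2), and choose a shortest path in $G[D]$ from $i$ to the seeds chosen for $D$. Record its length, the direction of its first arc, and which child of $P$ is $J_i$. This takes $O(h)$ bits per document.

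The decoder starts with the seeds and the documents of depth zero. It handles the others by decreasing depth, and within a depth by increasing path length. Consider the turn of $i$, and let $j$ be the next document on its path. Since $J_j\subsetneq P$, either $j$ is a seed, or $J_j$ is deeper than $J_i$, or $J_j$ is a child of $P$ and $j$ has a shorter path. In each case $J_j$ is already decoded.

The decoder does not need to identify $j$. If the first arc is $i\to j$, it computes
\[
 c=\min\{\max J_k: i\to k\text{ is an arc and }J_k\text{ is decoded}\}.
\]
By (A1), $c\ge\min J_i\ge\min P$. Also $c\le\max J_j\le\max P$. Thus $c\in P$. If the first arc is $j\to i$, the largest value of $\min J_k$ over decoded $k$ with $k\to i$ lies in $P$ by the symmetric argument. A point of $P$ and its depth determine $P$, and the child bit determines $J_i$.
\end{proof}

\paragraph{Probes.}
Suppose we have a finite set of outcomes $o$, each with a graph $G_o$ and a weight $p(o)>0$, where $\sum_op(o)\le1$. Give each box the initial weight
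\begin{equation}
 q(J)=\sum_{o:\ J\text{ is anchored in }G_o}p(o).
\label{eq:weights}
\end{equation}
By Lemma~\ref{lem:count}, the total is at most $2^{O(Nh)}$.

For each document, maintain an integer interval $I_i$ containing $b(i)$, initially the root range. An integer $c$ \emph{splits} $I_i$ if $\min I_i<c\le\max I_i$. The \emph{boundaries} of $J_i$ are $\min J_i$ and $\max J_i+1$. Fix $\beta\ge4$. A \emph{probe of $i$} has three steps.
\begin{enumerate}
\item For each box $J$ such that a boundary of $J_i$ splits $I_i$, choose one such boundary as its \emph{mark}.
\item If the marked boxes have positive total weight, let $c$ be a weighted median of their marks. Ask whether $b(i)\ge c$, and shrink $I_i$ accordingly.
\item Divide by $\beta$ the weight of every box that has no mark or whose mark no longer splits $I_i$.
\end{enumerate}
Only probes change the intervals. Each probe costs at most one comparison.

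\begin{lemma}[Cost of probes]
\label{lem:probe}
Let $J^*$ be a true box anchored in $G_o$. Call a probe of $i$ \emph{idle} if $I_i\subseteq J^*_i$ when it begins. Any sequence of $T$ probes, of which $u$ are idle, satisfies
\[
 T\le\Bigl(1+\frac4\beta\Bigr)\Bigl(\log\frac1{p(o)}+O(Nh)+(2N+u)\log\beta\Bigr).
\]
\end{lemma}
\begin{proof}
After a positive answer, only marks greater than $c$ can split $I_i$. After a negative answer, only marks less than $c$ can. So at most half of the total weight escapes division, and the total is multiplied by at most $(1+1/\beta)/2$. This also holds when no question is asked.

Both $I_i$ and $J^*_i$ contain $b(i)$. Hence $J^*$ has a mark in every probe that is not idle. If its weight is divided in such a probe, one of its $2N$ boundaries stops splitting the corresponding interval, permanently. Its weight is therefore divided at most $2N+u$ times. Since $q(J^*)\ge p(o)$,
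\[
 p(o)\,\beta^{-(2N+u)}\le2^{O(Nh)}\Bigl(\frac{1+1/\beta}2\Bigr)^T.
\]
Take logarithms, and use $1-\log(1+1/\beta)\ge1-2/\beta\ge(1+4/\beta)^{-1}$.
\end{proof}

\section{Proof of the Balancing Theorem}
\label{app:balance}
\paragraph{Merging.}
Sorted lists of lengths $m\le n$ can be merged within the \emph{price}
\begin{equation}
 \pi(m,n)=4m\log\frac{m+n}m.
\label{eq:price}
\end{equation}
Indeed, merge the shorter list with every $\lceil n/m\rceil$-th member of the longer one, using at most $2m$ comparisons. Then locate each member of the shorter list in its gap, using at most $\lceil\log(n/m)\rceil$ more. The total is at most $m(3+\log(n/m))\le\pi(m,n)$. Every price is at least $4$.

\paragraph{Rounding depths.}
For $e,t\in\{0,\ldots,L\}$, define
\[
 \Down(t)=\{2^r\lfloor t/2^r\rfloor:0\le r<h\},\qquad
 \Up(e)=\{2^r\lceil e/2^r\rceil:0\le r<h\}\cap[0,L].
\]
Each set has at most $h$ members, and
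\begin{equation}
 e\le t\quad\Longrightarrow\quad\Up(e)\cap\Down(t)\ne\varnothing.
\label{eq:round}
\end{equation}
To see this, take the largest $r<h$ for which $[e,t]$ contains a multiple of $2^r$. That multiple is unique. For $r=h-1$ this holds because $2^r>L$. For smaller $r$, one of two consecutive multiples would be divisible by $2^{r+1}$. The unique multiple equals both $2^r\lceil e/2^r\rceil$ and $2^r\lfloor t/2^r\rfloor$.

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
Averaging $p$ with the uniform distribution increases $\log(1/p(\tau))$ by at most one, so assume $p>0$. Put $\gamma=\delta/3$ and $\beta=4/\gamma$.

\emph{The algorithm.}
Choose and sort the pivots. Set up the weights~\eqref{eq:weights}, with the planner's leaves as outcomes. For each depth $d\in\{0,\ldots,L\}$, keep a separate partition of $C$ into sorted lists, called \emph{$d$-lists}. Each list has a balance. Initially all lists are singletons with balance zero.

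Walk down the planner from its root. Whenever the answer to the current question follows by transitivity from comparisons already made, move to the corresponding child. Otherwise perform the following \emph{round} on the current pair $\{i,j\}$, and check again.
\begin{enumerate}
\item The intervals $I_i$ and $I_j$ intersect, since otherwise the pivots would give the answer. The smallest ranges containing them are therefore nested. Name the documents so that the smallest range containing $I_i$ also contains $I_j$, and let $t$ be its depth.
\item For each $d\in\Down(t)$, consider the $d$-lists of $i$ and $j$. They are distinct, since the answer was unknown when the round began. Call them $X$ and $Y$, with $|X|\le|Y|$. Deposit $\gamma/h$ into the balance of $X$. If that balance is now at least $\pi(|X|,|Y|)$, merge the lists, add their balances, and subtract this price.
\item Probe $i$.
\end{enumerate}
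The walk uses only implied answers. So it follows the true path, and on reaching the leaf $\tau$ its comparisons imply $G_\tau$. Balances stay non-negative, and each round deposits at most $\gamma$. Hence $T$ rounds cost at most $(1+\gamma)T$ comparisons. It remains to bound $T$.

\emph{A true anchored box.}
Fix the order and the pivots, and put $G=G_\tau$. For a range $P$ containing $b(i)$, let $D(i,P)$ be the component of $i$ in $G[\{j:b(j)\in P\}]$. Let $J^*_i$ be the shallowest range $P$ containing $b(i)$ such that $|D(i,P)|\le s$ or $P$ has depth $L$. This box is used only in the analysis.

The box is true, and the arcs of $G$ are correct, so (A1) holds. Suppose $J^*_i$ has parent $P$. Then $|D(i,P)|>s$. Every $j\in D(i,P)$ has a component of size greater than $s$ at $P$ and at all its ancestors, so $J^*_j\subsetneq P$. This proves (A2).

Call $D(i,J^*_i)$ the \emph{cell} of $i$. Its members share their components at $J^*_i$ and at all its ancestors, so they share the range $J^*_i$ and the cell. Thus the cells partition $C$ and satisfy the hypothesis of Lemma~\ref{lem:cells}. Write $e(D)$ for the depth of the range of a cell $D$.

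\emph{Deposits inside a cell.}
Fix a cell $D$ and a depth $d\ge e(D)$. In any round that makes a deposit at depth $d$, the pair $\{i,j\}$ is joined by an arc of $G$. Moreover $b(i)$ and $b(j)$ lie in one range of depth $d$, because $d\le t$. By induction, every $d$-list is connected in $G$ and has all its buckets in one range of depth $d$. The same holds for the union $X\cup Y$ in Step~2. Consequently, any such list or union that meets $D$ is contained in $D$.

We claim that the $d$-lists inside $D$ receive total deposits of at most
\begin{equation}
 8|D|\log|D|.
\label{eq:deposit}
\end{equation}
Deposits either pay for merges or remain as balances. Divide the price of a merge equally among the members of the shorter list. By~\eqref{eq:price}, each pays four times the increase in the logarithm of its list's length. Hence the prices total at most $4|D|\log|D|$.

Next, between rounds every $d$-list $X\subseteq D$ has balance at most $4|X|\log|D|$. A deposit that triggers no merge leaves the balance below $\pi(|X|,|Y|)\le4|X|\log|D|$. A deposit that triggers a merge is smaller than the price, so the new balance is at most the sum of the two old ones. The remaining balances therefore total at most $4|D|\log|D|$, which proves~\eqref{eq:deposit}.

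\emph{Idle probes.}
Suppose the probe of $i$ in some round is idle, and let $D$ be the cell of $i$. Then $I_i\subseteq J^*_i$, so $t\ge e(D)$. By~\eqref{eq:round}, some $d\in\Up(e(D))$ belongs to $\Down(t)$. Since $d\ge e(D)$, the round deposits $\gamma/h$ into a $d$-list inside $D$. Sum~\eqref{eq:deposit} over all cells $D$ and the at most $h$ depths in $\Up(e(D))$. At every stage of the run, the number of idle probes satisfies
\[
 u\le\frac{8h^2}\gamma\sum_D|D|\log|D|.
\]
Lemma~\ref{lem:probe} now bounds the number of rounds for every choice of pivots, so the algorithm always stops. Lemma~\ref{lem:cells} gives $\E u=O(Nh^3/\gamma)$. The expected number of comparisons is at most
\[
 N+(1+\gamma)^2\left(\log\frac1{p(\tau)}+O\Bigl(\frac{Nh^3\log\beta}{\gamma}\Bigr)\right).
\]
Since $(1+\gamma)^2\le1+\delta$ and $\beta=12/\delta$, this proves~\eqref{eq:balance}.
\end{proof}

\section{Proof of the Submodular Bound}
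\label{app:sub}
For a vertex $x$ of $B(F)$, call $S$ \emph{tight} if $x(S)=F(S)$. The function $F-x$ is non-negative and submodular, so tight sets are closed under union and intersection. Let $T_i$ be the smallest tight set containing $i$. Define $G_x$ to have an arc $i\to j$ for each $j\in T_i\setminus\{i\}$. This graph depends only on $F$ and $x$.

From now on, $x=x^\succ$. Every prefix of $C$ is tight, so each arc $i\to j$ of $G_x$ has $j\succ i$.

\paragraph{The splitting procedure.}
A \emph{subproblem} $(A,D,P)$ consists of disjoint document sets $A,D$ and a range $P$ containing $b(i)$ for all $i\in D$. Start with $A=\varnothing$, $D=C$, and the root range. To each subproblem with $D\ne\varnothing$, apply the first rule that fits, resolving choices in a fixed way.
\begin{enumerate}
\item \emph{Decompose.} If $D$ has a partition into non-empty sets $D_1,D_2$ with
\begin{equation}
 F(A\cup D_1)+F(A\cup D_2)=F(A)+F(A\cup D),
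\label{eq:sep}
\end{equation}
continue with $(A,D_1,P)$ and $(A,D_2,P)$.
\item \emph{Finish.} If $|D|\le s$ or $P$ has depth $L$, sort $D$. Put $J^*_i=P$ for $i\in D$.
\item \emph{Split.} Let $P^+$ and $P^-$ be the upper and lower children of $P$. Find $U=\{i\in D:b(i)\in P^+\}$. Continue with $(A,U,P^+)$ and $(A\cup U,D\setminus U,P^-)$.
\end{enumerate}

\begin{lemma}
\label{lem:split}
The procedure determines $x$, and $J^*$ is a true box anchored in $G_x$.
\end{lemma}
\begin{proof}
We maintain the invariant that $A\cup S$ is tight for every prefix $S$ of $D$. It holds initially. A split preserves it because $U$ is a prefix of $D$.

Since $A$ and $A\cup D$ are tight, the right side of~\eqref{eq:sep} equals $x(A\cup D_1)+x(A\cup D_2)$. Hence~\eqref{eq:sep} holds exactly when both $A\cup D_1$ and $A\cup D_2$ are tight. Every prefix of $D_k$ has the form $S\cap D_k$ for a prefix $S$ of $D$. After a decomposition, $A\cup(S\cap D_k)=(A\cup S)\cap(A\cup D_k)$ is therefore tight, and the invariant persists. Once a finished set is sorted, differences of $F$ along its tight sets give all its coordinates of $x$.

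The box is true by construction, and the arcs of $G_x$ are correct, so (A1) holds. For (A2), let $J^*_i$ have parent $P$. Then $i$ belonged to a subproblem $(A,D,P)$ that was split. We have $|D|>s$ and $J^*_j\subsetneq P$ for all $j\in D$. It suffices to show that $G_x[D]$ is connected.

Otherwise, partition $D$ into non-empty sets $D_1,D_2$ with no arc between them. For $j\in D_1$, the set $T_j$ lies in the tight set $A\cup D$ and avoids $D_2$. So $A\cup D_1=A\cup\bigcup_{j\in D_1}T_j$ is tight, and likewise $A\cup D_2$. Then~\eqref{eq:sep} holds, and the subproblem would have been decomposed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}(a)]
Average $p$ with the uniform distribution on vertices. This increases $\lambda=\log(1/p(x))$ by at most one, and ensures $\lambda\le1+\log N!\le1+NL$. Choose and sort the pivots. Set up the weights~\eqref{eq:weights}, with the vertices as outcomes, and put $\beta=L$.

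Run the splitting procedure. At a split, probe each $i\in D$ until $I_i$ lies in one child of $P$. The box $J^*$ is determined by $F$, the order, and the pivots, and $J^*_i$ lies in a child of $P$. Hence no probe is idle. By Lemmas~\ref{lem:probe} and~\ref{lem:split}, the number of probes is at most
\[
 (1+4/L)\bigl(\lambda+O(Nh)\bigr)=\lambda+O(Nh).
\]
Decomposition uses no comparisons. By Lemma~\ref{lem:cells}, sorting the finished sets costs $O(Nh)$ in expectation. The pivots add at most $N$ in expectation.
\end{proof}

\paragraph{The deterministic bound.}
We use Lemma~2 of \citet{miltersen2026}. A \emph{plan} on $N$ keys is a recursion of depth at most $\lceil\log N\rceil$. Each call either stops, or discards some keys, cuts the remaining $m$ keys into the lowest $\lceil m/2\rceil$ and the rest, and recurses on both sides. Decisions depend only on earlier cuts and fixed data. A \emph{trace} records the calls and their cuts. The lemma states that, if a plan has at most $W$ possible traces, a deterministic algorithm finds the actual trace with $O(N\log\log N+\log W)$ comparisons.

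\begin{proof}[Proof of Theorem~\ref{thm:sub}(b)]
Run the splitting procedure without pivots, using ranges only as names of calls. The call $P$ decomposes its subproblems as far as possible. It discards those of size at most $s$ and puts $J^*_i=P$ for their members. If no subproblem remains, it stops. Otherwise it cuts their union at its median, and in each subproblem takes $U$ to be the part above the cut. This is a plan, since the number of documents in a call halves at each level, up to rounding.

Each $U$ is still a prefix of its $D$, so the proofs of the invariant and of (A2) in Lemma~\ref{lem:split} are unchanged. For (A1), suppose $\min J^*_i>\max J^*_j$. Then some cut placed $i$ above $j$, so $i\to j$ is not an arc of $G_x$.

The box $J^*$ determines the trace: the documents cut at $P$ are those with $J^*_i\subsetneq P$, and their ranges give their sides. By Lemma~\ref{lem:count}, there are at most $V\,2^{O(Nh)}$ traces. Miltersen's lemma finds the actual one with $O(\log V+Nh)$ comparisons. Sorting the discarded sets costs at most $N\log s$ more and determines $x$.
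\end{proof}

\section{A Lower Bound for Fixed Proposals}
\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $i_t$ and $j_t$ be the documents at position $t$ of the incumbent and the proposal, so $a_{i_t}=w_t$ and $a_{j_t}=-w_t$. For each bijection $\phi$ from $\{1,\ldots,K/2\}$ to $\{K/2+1,\ldots,K\}$, form an order by concatenating the blocks
\[
 j_t\succ i_{\phi(t)}\succ j_{\phi(t)}\succ i_t,\qquad t=1,\ldots,K/2.
\]
Since $w_{\phi(t)}\le w_t$, every prefix $S$ has $a(S)\le0$, with equality between blocks. By~\eqref{eq:risk}, each of these orders gives $\Rord=0$.

Fix the algorithm's coins, and suppose two bijections $\phi\ne\phi'$ produce the same evidence $E$. Every set closed under $E$ is a prefix of some order consistent with $E$. The algorithm also accepts that order, so $a(S)\le0$ for all closed $S$. Unions and intersections of closed sets are closed, and $a(S\cup S')+a(S\cap S')=a(S)+a(S')$. Hence the closed sets with $a(S)=0$ are preserved by both operations.

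Choose $k$ with $\phi^{-1}(k)\ne\phi'^{-1}(k)$. In the first order, let $A\subset B$ be the prefixes just before and just after the block containing $i_k$. Define $A'\subset B'$ in the same way for the second order. The two blocks share only $i_k$ and $j_k$. The set
\[
 S=(A\cap B')\cup(B\cap A')
\]
is closed, has $a(S)=0$, and satisfies $(B\cap B')\setminus S=\{i_k,j_k\}$. Let $Q$ be the prefix of the first order ending at $i_k$. Then $S\cup(Q\cap B')=S\cup\{i_k\}$ is closed and has weight $w_k>0$, a contradiction.

The $(K/2)!$ orders thus have distinct transcripts for every choice of coins. Their average length is at least $\log((K/2)!)$ by the prefix-code bound. Averaging over the coins completes the proof.
\end{proof}
\end{document}
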